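# How many modes can the Empirical Bayes likelihood of a non-homogeneous monitoring network have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network in which node $i$ collects $n_i$ Poisson counts and the local arrival rates follow a Gamma prior of unknown shape and scale. When all the $n_i$ are equal, a classical theorem conjectured by Anscombe says that the marginal likelihood has at most one stationary point. We determine what happens as a function of the ratio $r=n_{\max}/n_{\min}$, and show that: (i) the classical theorem holds for all data if $r\le 4/3$, and fails for every pair of sample sizes with a larger ratio; (ii) the largest possible number of modes is of exact order $\sqrt r$. The upper bound does not depend on the number of nodes or on the counts.

**Index terms:** distributed estimation, Empirical Bayes, negative binomial likelihood, unimodality.

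## I. Introduction

Counts are seldom collected under equal conditions. Monitors stay active for different periods, insurance policies have different durations, and the districts of a disease map have different populations [1]. The usual way to pool such data is to fit a Gamma prior to the rates by Maximum Likelihood (ML).

Coluccia and Notarstefano [2] brought this approach to asynchronous networks with non-homogeneous sample sizes. They take the shape of the prior as known and compute its scale by a distributed descent method, whose guarantee requires a unique minimizer. If the shape must also be learned, a natural question arises. *How unequal can the sample sizes be before the likelihood acquires a second mode, and how many modes can a given imbalance create?*

For equal sample sizes, Anscombe [3] conjectured that there is exactly one stationary point when the empirical variance exceeds the mean, and none otherwise. This was proved by Simonsen [4] and by Levin and Reeds [5]; see [6] for a recent account. Unequal sample sizes give a negative binomial regression with an offset [7]. For such models Gning and Pierre-Loti-Viaud [8] showed that overdispersion is sufficient for an ML estimate to exist. In the Gaussian analogue, Gross, Drton and Petrović [9] found bimodal likelihoods and counted the complex stationary points in terms of the number of distinct group sizes. For the non-homogeneous Gamma–Poisson model we know of no uniqueness theorem valid for all data, and of no bound on the number of modes that is independent of the data.

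We make two contributions. First, we extend the theorem of [4], [5] to $r\le4/3$ and show that the constant is sharp. The proof replaces each count by a continuous one, and does not use the homogeneous result. Second, we show that the worst-case number of modes is $\Theta(\sqrt r)$. The lower bound uses the classical moment-matching property of Gauss quadrature. The upper bound counts zeros by complex analysis, a strategy used for mixture likelihoods by Polyanskiy and Wu [10]. Here the difficulty is to continue the profile score to nearly the whole slit plane, uniformly in the data.

Section II sets up the problem. Section III treats nearly homogeneous networks, and Section IV general ones. The longer proofs are in the Appendix.

## II. Monitoring network and hyperparameter estimation problem

Node $i\in\{1,\dots,N\}$ takes $n_i\geq1$ measurements, with total $\sigma_i\mid\lambda_i\sim\mathrm{Poisson}(n_i\lambda_i)$. The rates $\lambda_i$ are independent Gamma variables of shape $a$ and scale $b$. Let $n=\sum n_i$, $\sigma=\sum\sigma_i$ and $r=n_{\max}/n_{\min}$. We assume only that $\sigma\ge1$; the counts need not come from the model. Put
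$$\mu_i=an_ib,\qquad p_i=\frac{n_ib}{1+n_ib},\qquad q_i=1-p_i,\qquad u_i=\frac{\sigma_i-\mu_i}{a+\mu_i}.$$
Up to a constant, the log-likelihood is
$$\ell(a,b)=\sum_i\Big[\sum_{j=0}^{\sigma_i-1}\log(a+j)+\sigma_i\log p_i+a\log q_i\Big].$$
A *mode* is a local maximizer of $\ell$ in $(0,\infty)^2$.

For fixed $a$, the function $\ell$ is strictly concave in $\log b$. Thus the uniqueness needed in [2] always holds when the shape is known. The maximizer is determined by $\sum u_i=0$, that is, by
$$a=a(b)=\frac{\sum\sigma_iq_i}{\sum p_i}.\tag{1}$$
The function $a(b)$ decreases from $\infty$ to $0$. Stationary points and modes of $\ell$ correspond to those of the profile $\ell^*(a)=\max_b\ell(a,b)$, whose derivative is
$$s=\sum_i\Big[\sum_{j<\sigma_i}\frac1{a+j}-\log(1+n_ib)\Big].\tag{2}$$
We regard $s$ as a function of either $a$ or $b$ along the curve (1).

Let $\varphi(u)=u-\log(1+u)$. Adding and subtracting $\log(1+\sigma_i/a)$ in (2), and using $\sum u_i=0$, gives $s=D-R$, where
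$$D=\sum_i\int_0^{\sigma_i}\frac{\lceil x\rceil-x}{(a+x)^2}\,dx,\qquad R=\sum_i\varphi(u_i)=\sum_i\int_{\mu_i}^{\sigma_i}\frac{\sigma_i-x}{(a+x)^2}\,dx.\tag{3}$$
Note that $R\ge0$, and that $D$ is positive and increasing in $b$.

As $a\to0$ we have $\ell^*\to-\infty$. As $a\to\infty$ we have $\mu_i\to n_i\sigma/n$, and $\ell^*$ tends to the maximal log-likelihood $\ell_\infty$ of a common Poisson rate. By (3),
$$\lim_{a\to\infty}a^2s=-\frac T2,\qquad T=\sum_i\Big[\Big(\sigma_i-\frac{n_i\sigma}{n}\Big)^2-\sigma_i\Big].\tag{4}$$
So $T>0$ guarantees that a global maximizer exists, in agreement with [8].

## III. Uniqueness in nearly homogeneous networks

### A. Extension of Anscombe's criterion

The first lemma removes the discreteness of the counts. It preserves both likelihood equations and can only underestimate the curvature.

**Lemma III.1.** For $a>0$ and an integer $y\ge0$ there are $\tau\in[0,1)$ and $z\ge0$, with $z>0$ if $y\ge1$, such that
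$$1+\frac ya=z+\frac1{1-\tau},\qquad \sum_{j<y}\frac1{a+j}=z-\log(1-\tau),\qquad \sum_{j<y}\frac a{(a+j)^2}\ge z+\tau .$$

**Proposition III.2.** If $\max p_i\le\frac43\min p_i$ at a stationary point of $\ell$, then the Hessian there is negative definite.

See Appendices A and B for the proofs.

**Theorem III.3.** Let $r\le4/3$. If $T>0$, then $\ell$ has exactly one stationary point, which is its global maximizer and is nondegenerate. If $T\le0$, then $\ell$ has no stationary point and $\ell^*$ increases to $\ell_\infty$.

*Proof.* We always have $\max p_i\le r\min p_i$. By Proposition III.2, $ds/da<0$ at every zero of $s$, so there is at most one zero. Together with (4), this settles the case $T>0$. If a zero exists, then $s<0$ for all larger $a$, so $T\ge0$ and $\sup\ell>\ell_\infty$. This settles the case $T<0$.

Suppose that $T=0$ and a zero exists. Take $K$ copies of the network and add one node with sample size $n_1$ and count $y$. With $\mu=n_1\sigma/n$, the new value of $T$ is
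$$(y-\mu)^2-y-c(y-\mu)+O(1/K),$$
where $c$ does not depend on $y$. The quadratic has mean zero under $\mathrm{Poisson}(\mu)$, so it is negative at some integer $y\ge0$. For large $K$ the new network has $T<0$ and still has $\sup\ell>\ell_\infty$, a contradiction. ∎

### B. Distributed estimator

Suppose that the nodes run the push-sum iteration of [2] on the histogram of the pairs $(n_k,\sigma_k)$. At time $t$, node $i$ then knows $\ell_{i,t}=\sum_k\phi_{ik}(t)\ell_k$. Here $\ell_k$ is the $k$th summand of $\ell$, and $\phi_{ik}(t)\ge0$ are the entries of the transition matrix. Assume, as in [2], uniform joint strong connectivity and column stochastic weights with positive diagonal whose nonzero entries are bounded below. Then $\phi_{ik}/\sum_h\phi_{ih}\to1/N$ exponentially [11].

**Corollary III.4.** Let $r\le4/3$. Once node $i$ has heard of an arrival, $\ell_{i,t}$ has at most one stationary point at every time $t$. If $T>0$, this point exists for large $t$ and converges exponentially to the ML estimate of $(a,b)$.

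*Proof.* The proof of Proposition III.2 is unchanged when the sums over nodes carry nonnegative weights. Convergence follows from the implicit function theorem at the nondegenerate maximizer. ∎

## IV. Multimodality analysis

### A. Networks with several modes

For $\nu>0$ and $\eta\ge0$, let $\pi_{\nu,\eta}$ be the measure with density $|\eta-x|$ between $\nu$ and $\eta$. For a finite measure $\pi$ on $[0,\infty)$, put
$$f_\pi(\theta)=\int_0^1\frac{dx}{(1+\theta x)^2}-\int\frac{d\pi(x)}{(1+\theta x)^2}.$$

**Lemma IV.1.** Fix $n_{\max}$. Let $\pi$ be a finite positive combination of measures $\pi_{\nu_k,\eta_k}$, where $\nu_k\le1$ and each $\nu_kn_{\max}$ is an integer. For all $\Theta,\varepsilon>0$ there are a network with sample sizes $n_{\max}$ and $\nu_kn_{\max}$, counts, and constants $c,M>0$ such that
$$|c\,a^2s-f_\pi(\theta)|<\varepsilon\qquad\text{at }a=M/\theta,\text{ for all }0<\theta\le\Theta .$$

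The proof is in Appendix C. Since $a$ decreases with $\theta$, each sign change of $f_\pi$ from $-$ to $+$ yields a mode.

**Theorem IV.2.** Fix two sample sizes with $n_{\max}/n_{\min}>4/3$. Among networks using only these two sizes, there are data with at least two modes. There are also data with $T<0$ and $\sup\ell>\ell_\infty$.

*Proof.* Let $\nu=n_{\min}/n_{\max}<3/4$, and let $\pi_1$ be $\pi_{\nu,0}$ normalized to mass one. It represents nodes with the smaller sample size that saw no arrival, and its mean is $2\nu/3$. The function $h(\theta)=(1+\theta)\int(1+\theta x)^{-2}d\pi_1$ satisfies
$$h(0)=1,\qquad h'(0)=1-\tfrac43\nu>0,\qquad h(\infty)=0.$$
Also $(1+\theta)f_{c\pi_1}=1-ch$. For a suitable $c>0$, therefore, $f_{c\pi_1}$ has signs $+,-,+$ at three increasing positive points.

Add to $c\pi_1$ the normalized measure $\pi_{\nu,\eta}$ with $\eta$ large. The three signs are unchanged, while the value at zero becomes $-c$. The pattern $-,+,-,+$ gives two modes.

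For the second claim take $\pi=c\pi_1$ with $c$ slightly below $1$. Then $f_\pi(0)>0$, and $\int_0^\Theta f_\pi<0$ for some $\Theta$. For small $\varepsilon$ in Lemma IV.1, the first inequality and (4) give $T<0$. The second gives
$$\ell^*(M/\Theta)-\ell_\infty=-\frac1M\int_0^\Theta a^2s\,d\theta>0.\qquad∎$$

**Remark IV.3.** The simulations in [2] use sample sizes $1$ and $50$. With these sizes, two nodes already violate Anscombe's criterion. The data $(n_i,\sigma_i)=(50,50),(1,5)$ have $T\approx-24.2$. Yet the log-probability of the two totals is about $-7.93$ at $(a,b)=(2,1.25)$, against $-8.51$ for the best common Poisson rate.

### B. The square-root law

**Theorem IV.4.** There is an absolute constant $C$ such that, for all networks and all counts, $\ell$ has at most $C\sqrt r$ stationary points. Conversely, for every $r\geq1$ there are a network of ratio at most $r$ and counts with at least $\lfloor\sqrt r-\frac12\rfloor$ modes.

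The upper bound rests on two lemmas. Since $\ell$ depends on $b$ only through the products $n_ib$, we rescale so that the $n_i$ are real numbers in $[1,r]$. Call $b$ *balanced* if $|s(b)|\le D(b)/2$. All constants below are absolute.

**Lemma IV.5.** There are constants $B,C,c>0$ with the following property. Let $b'\le3$ be balanced, and let $b''$ be the supremum of the $b$ such that all points of $[b',b]$ are balanced. Then:

1. $b''\le B$;
2. $s$ has at most $C\sqrt{b''/b'}$ zeros in $[b',b'']$, and none of them exceeds $e^{-c}b''$;
3. if $b''\ge eb'$, then $\max_{[b',eb']}|s|/D\ge\exp(-C\sqrt{b''/b'})$.

**Lemma IV.6.** Let $b_*=1/(200r)$. If $s$ has $m\ge1$ distinct zeros in $(0,b_*]$, then $|s|\le C2^{-m}(D+R)$ on $[b_*,eb_*]$.

The proofs are in Appendices D and E.

*Proof of Theorem IV.4. Upper bound.* We count the zeros of $s$ in three ranges of $b$.

For $b\ge3$ all $p_i$ are at least $3/4$. Proposition III.2 then allows at most one zero.

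Group the zeros in $(b_*,3)$ by the endpoint $b''$ that Lemma IV.5 assigns to them. A group has at most $C\sqrt{b''/b_*}$ members. The zeros of a group lie beyond the endpoint of the preceding group, so successive endpoints have ratio at least $e^c$. All endpoints are at most $B$. Summing a geometric series gives $O(\sqrt r)$ zeros.

Finally, suppose there are $m$ zeros in $(0,b_*]$, with $m$ larger than a suitable constant. Since $R\le D+|s|$, Lemma IV.6 gives $|s|\le C'2^{-m}D\le D/2$ on $[b_*,eb_*]$. Part 3 of Lemma IV.5, with $b'=b_*$, yields $m=O(\sqrt r)$.

*Lower bound.* It suffices to produce $m\ge2$ modes with ratio less than $m(m+1)$. Let $\pi$ be the $m$-point Gauss–Legendre rule on $[0,1]$. Its weights are positive. Its nodes $x_k\in(0,1)$ are the roots of the shifted Legendre polynomial $1-m(m+1)x+\cdots$. Hence $\sum 1/x_k=m(m+1)$, and every $x_k$ exceeds $1/(m(m+1))$.

The rule integrates $x^j$ exactly for $j<2m$ and underestimates $\int_0^1x^{2m}dx$. Therefore $f_\pi(\theta)=c\,\theta^{2m}+O(\theta^{2m+1})$ with $c>0$.

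The map from nodes and weights to the moments of orders $0,\dots,2m-1$ is locally invertible, because its Jacobian is a confluent Vandermonde matrix with rescaled columns. So for small $h>0$ there are $m$-point measures $\pi_h\to\pi$ such that the first $2m$ Taylor coefficients of $f_{\pi_h}$ are those of $c\prod_{k=1}^{2m}(\theta-kh)$. Then
$$h^{-2m}f_{\pi_h}(h\xi)\longrightarrow c\prod_{k=1}^{2m}(\xi-k).$$
For small $h$, the function $f_{\pi_h}$ thus alternates in sign at $2m+1$ positive points.

These signs persist when each atom is replaced by a measure of the same mass proportional to $\pi_{\nu,\eta}$, with $\nu$ rational and $\nu,\eta$ close to the atom. Take $n_{\max}$ to be a common denominator of the $\nu$'s. Lemma IV.1 gives $m$ modes. ∎

## V. Conclusions

The ratio of the sample sizes controls the worst-case number of modes of the Gamma–Poisson likelihood. Up to $4/3$, any stationary point that a distributed algorithm finds is the global ML estimate. Beyond $4/3$ this can fail, and the number of modes can be of order $\sqrt r$ but no larger. The multimodal examples use specially chosen counts, so they say nothing about how often data drawn from the model are multimodal. We have not optimized the constant in Theorem IV.4.

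## Appendix

### A. Proof of Lemma III.1

We first show that, for all $x\ge0$,
$$\sum_{j\ge0}\frac{j(x-j)_+}{(a+j)^2}\le\int_0^x\frac{\xi(x-\xi)}{(a+\xi)^2}\,d\xi.\tag{5}$$
Let $J=\lfloor x\rfloor$ and $g=\sqrt{J(J+1)}$. Since $2J+1\ge2g$,
$$\sum_j j(x-j)_+\le \frac{xg^2}2-\frac{g^3}3\le\frac{x^3}6 .$$
Integrating in $x$ gives $\sum_j j(x-j)_+^2\le x^4/12$. In both inequalities the right side is the corresponding integral over $\xi\ge0$.

For $c>0$ and $x'=\min(x,c)$ we have
$$(x-\xi)_+(c-\xi)_+=(x'-\xi)_+^2+|x-c|(x'-\xi)_+ .$$
So the sum of $\xi(x-\xi)_+(c-\xi)_+$ over the nonnegative integers is also at most its integral. Now (5) follows from $(a+\xi)^{-2}=\int_0^\infty6(a+c)^{-4}(c-\xi)_+\,dc$.

Let $h(\xi)=\xi/(a+\xi)$, and define $x\ge0$ by $\int_0^xh=\sum_{j<y}h(j)$. Since $h$ increases, $x\le y$, with strict inequality if $y\ge1$. Set $\tau=h(x)$ and $z=(y-x)/a$. The two equalities in the lemma follow from $1-h(\xi)=a/(a+\xi)$.

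Multiplying (5) by $a/(a+x)$ gives
$$\sum_{j<y}h(j)(\tau-h(j))\le\sum_{j\ge0}h(j)(\tau-h(j))_+\le\int_0^xh(\tau-h).$$
Hence $\sum_{j<y}h(j)^2\ge\int_0^xh^2$, and
$$\sum_{j<y}(1-h(j))^2\ge y-x+\int_0^x(1-h)^2=a(z+\tau).\qquad∎$$

### B. Proof of Proposition III.2

Take $(\tau_i,z_i)$ from Lemma III.1 with $y=\sigma_i$, and put $v_i=q_i/(1-\tau_i)-1>-1$. Then
$$u_i=v_i+z_iq_i,\qquad \tau_i-p_i=(1-\tau_i)v_i.\tag{6}$$
Define
$$P=\sum p_i,\quad\Delta=\sum p_iu_i,\quad E=\sum z_ip_i>0,\quad G=\sum(\tau_i+z_i)-P+\Delta .$$

In the coordinates $(a,\log b)$, the negative Hessian has off-diagonal entry $P$. Its diagonal entries are $\sum_i\sum_{j<\sigma_i}(a+j)^{-2}$ and $\sum(a+\sigma_i)p_iq_i=a(P+\Delta)>0$. By Lemma III.1, its determinant is at least $(P-\Delta+G)(P+\Delta)-P^2$. It therefore suffices to prove
$$G(P+\Delta)>\Delta^2.\tag{7}$$

The likelihood equations read $\sum(v_i+z_iq_i)=0$ and $\sum(z_i+\log(1+v_i))=0$. Their difference is $\sum\varphi(v_i)=E$. From (6),
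$$G=E+\Delta-\sum\tau_iv_i=E+\sum z_ip_iq_i-\sum(1-\tau_i)v_i^2.\tag{8}$$

We use the bound $\varphi(v)\ge\frac{3v^2}{2(3+2v)}$, familiar from proofs of Pinsker's inequality. It holds because the difference vanishes at $0$ and has derivative $v^3/((1+v)(3+2v)^2)$.

Let $\bar p=\max p_i$ and $w_i=2p_i-\frac32\bar p$. The hypothesis gives $0\le w_i\le p_i/2$. By (8) and (6),
$$G\ge(2-\bar p)\sum\varphi(v_i)-\sum(1-\tau_i)v_i^2\ge\sum(\tau_i+w_i)\frac{v_i^2}{3+2v_i}\ge0.\tag{9}$$
Moreover $\sum w_iu_i=2\Delta$, so
$$2\Delta-E/2\le\sum w_iv_i\le2\Delta.\tag{10}$$

If $\Delta<0$, then (9), (10) and the Cauchy–Schwarz inequality give
$$4\Delta^2\le\Big(\sum w_iv_i\Big)^2\le G\sum w_i(3+2v_i)\le G\big(\tfrac32P+4\Delta\big)\le\tfrac32G(P+\Delta),$$
which proves (7).

Let $\Delta\ge0$, and suppose that (7) fails. Then $G\le\Delta$. By (8) and (10), the sum $U=\sum(\tau_i+w_i)v_i$ exceeds $3\Delta-G$. Cauchy–Schwarz gives $U^2\le G\,[3\sum(\tau_i+w_i)+2U]$, and $\sum(\tau_i+w_i)\le\frac32P-\Delta+G$. Thus
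$$(3\Delta-G)(3\Delta-3G)<U(U-2G)\le3G\big(\tfrac32P-\Delta+G\big).$$
This simplifies to $\Delta^2<G(P/2+\Delta)$, a contradiction. ∎

### C. Proof of Lemma IV.1

After approximating the coefficients by rationals and repeating terms, we may assume $\pi=K^{-1}\sum_k\pi_{\nu_k,\eta_k}$ with $K$ an integer. For a large integer $M$, take $2KM$ *regular* nodes with sample size $n_{\max}$ and count $M$. For each $k$, add one node with sample size $\nu_kn_{\max}$ and count $\lfloor\eta_kM\rfloor$.

Let $\mu=an_{\max}b$ and $\nu_i=n_i/n_{\max}$. By (1),
$$\mu-M=\frac{\sum q_i(\sigma_i-\nu_iM)}{\sum q_i\nu_i}.$$
This is $O(1)$ uniformly in $a$, because the $q_i$ are within a factor $r$ of each other and the regular nodes contribute nothing to the numerator.

Set $a=M/\theta$, multiply (3) by $a^2/(KM^2)$, and rescale $x$ by $M$. Since $\lceil x\rceil-x$ has mean $1/2$ on unit intervals, the regular nodes contribute $\int_0^1(1+\theta x)^{-2}dx+o(1)$ to the scaled $D$. They contribute $O(1/M)$ to the scaled $R$. The other nodes contribute $O(1/M)$ to the scaled $D$, and $\int(1+\theta x)^{-2}d\pi+o(1)$ to the scaled $R$. All errors are uniform in $0<\theta\le\Theta$. ∎

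### D. Proof of Lemma IV.5

We write $X\lesssim Y$ for $X\le CY$ with $C$ absolute.

**Step 1: estimates on the real axis.** Let $N_+$ be the number of positive counts. Put $P=\sum p_i$, $\Delta=\sum p_iu_i=-\sum q_iu_i$, and
$$t_i=\frac{\sigma_i}{a+\sigma_i},\qquad\delta=\frac1P\sum p_i|u_i|,\qquad S=\sum\frac{q_iu_i^2}{1+u_i}.$$
Both $\alpha_i=\sigma_iq_i/(aP)=(p_i+u_i)/P$ and $\gamma_i=p_i/P$ are probability vectors. Differentiating (1) gives
$$\kappa:=-\frac{d\log a}{d\log b}=\sum\alpha_ip_i+\sum\gamma_iq_i=1+\frac\Delta P\in[1-\delta,\,2].$$
Over a unit interval of $\log b$, the quantities $a,p_i,q_i,\alpha_i,\gamma_i$, and hence $\kappa$, change by bounded factors. We also have
$$\frac1{2a}\sum t_i\le D\le\frac1a\sum t_i,\qquad\sum t_i=P-\Delta-S\le2P,\qquad P\varphi(\delta)\le R.\tag{11}$$
The first follows from (3), using Chebyshev's integral inequality on each unit interval for the lower bound. The second follows from $t_i=1-q_i/(1+u_i)$ and $u_i>-1$. The third follows from Jensen's inequality and $\varphi(|u|)\le\varphi(u)$.

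At a balanced point, (11) gives $\varphi(\delta)\le3/a$. If also $a\ge1$, then
$$\delta\lesssim a^{-1/2},\qquad P\delta^2\lesssim D.\tag{12}$$

**Step 2: proof of part 1.** Let $b\ge1$, so that $q_i\le1/2\le p_i$. Then $\Delta^2\le S\sum q_i(1+u_i)\le SN/2\le SP$. Differentiating $R=\sum[\log(1+n_ib)-\log(1+\sigma_i/a)]$ gives
$$\frac{dR}{d\log b}=P-\kappa\sum t_i=\frac{\Delta^2}P+\kappa S\le3S .$$

The ratio $u^2/\varphi(u)$ tends to $0$ as $u\to-1$, and $u^2/((1+u)\varphi(u))$ is bounded when $u$ stays away from $-1$. Since $q_i\le\min\{1+u_i,1/b\}$, there is an absolute $B_0\ge3$ such that $S\le R/6$ for $b\ge B_0$. Hence $R(wB_0)\le\sqrt w\,R(B_0)$ for $w\ge1$.

On the other hand, (1) gives $a(wB_0)\le2a(B_0)/w$. So $D(wB_0)\ge wD(B_0)/4$ by (11). Since $R/D\in[\frac12,\frac32]$ at balanced points, $B_0$ and $wB_0$ cannot both be balanced when $w>144$. This proves part 1. By continuity, $|s(b'')|=D(b'')/2$.

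**Step 3: analytic continuation.** We will choose a large absolute constant $K$, and then an absolute $A\ge K^6$. At a balanced point $b_0$, with $a_0=a(b_0)$, define
$$\varepsilon(b_0)=\begin{cases}Ka_0^{-1/6},&a_0>A,\\ 3\pi/4,&1/A\le a_0\le A,\\ K\kappa\sqrt{a_0},&a_0<1/A.\end{cases}$$

*Claim.* If $\varepsilon(b_0)\le\varepsilon\le3\pi/4$, then $s$ extends analytically to
$$\{b=b_0w:\ |\log|w||<2,\ |\arg w|<\pi-\varepsilon\},$$
and $|s|\lesssim\varepsilon^{-6}D(b_0)$ there.

In the proof of the claim, $a$ means $a(b)$, and all other quantities of Section II and Step 1 are evaluated at $b_0$. We use the fact that numbers in a sector of opening $\pi-\varepsilon$ satisfy $|\sum z_i|\ge\sin(\varepsilon/2)\sum|z_i|$.

Let $g_i=(q_i+p_iw)^{-1}$, so that $g_i-1=p_i(1-w)g_i$. Every convex combination $g$ of the $g_i$ has argument between $0$ and $-\arg w$, and satisfies $\varepsilon\lesssim|g|\lesssim1/\varepsilon$. By (1) and $\sum u_i=0$,
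$$a=\frac{a_0\rho}w,\qquad \mu_i(b)=\rho\mu_i,\qquad\rho=\frac{\sum\alpha_ig_i}{\sum\gamma_ig_i}=1+(1-w)\frac{\sum p_iu_ig_i}{\sum p_ig_i}.\tag{13}$$
Thus $\varepsilon^2\lesssim|\rho|\lesssim\varepsilon^{-2}$, $|\arg\rho|\le|\arg w|$, and $|\rho-1|\lesssim\delta\varepsilon^{-2}$.

*Case $a_0>A$.* By (12), $|\rho-1|\le\varepsilon/10$ if $K$ is large. We continue $s$ by (3), integrating first along the segment from $\rho\mu_i$ to $\mu_i$ and then along the real axis. On these paths $|a+x|\gtrsim\varepsilon(a_0+|x|)$. The real paths contribute $O(\varepsilon^{-2}(D+R))$. The segments contribute $O(\varepsilon^{-2})$ times
$$\sum_i\frac{\mu_i|\rho-1|\,\big(|\sigma_i-\mu_i|+\mu_i|\rho-1|\big)}{(a_0+\mu_i)^2}\le P|\rho-1|\,(\delta+|\rho-1|).\tag{14}$$
The right side is $O(\varepsilon^{-4}D)$ by (12). This proves the claim in this case.

*Case $a_0\le A$.* We first show that
$$|a+j|\gtrsim\varepsilon^2(a_0+j)\qquad\text{for all integers }j\ge0.\tag{15}$$
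If $a_0\ge1/A$, then $|\arg a|<\pi/2$ and (15) is clear. If $a_0<1/A$, it suffices to show $|a|\le1/2$. When $\operatorname{Re}w\ge0$ we have $|a|\lesssim a_0$, so assume $\operatorname{Re}w<0$. Then $|\operatorname{Im}w|\gtrsim\varepsilon$.

Write $a=a_0\sum\alpha_ig_i/V$ with $V=w\sum\gamma_ig_i$. We have $|\sum\alpha_ig_i-1|\lesssim\kappa/\varepsilon$, and
$$V-1=(w-1)\sum\gamma_iq_ig_i,\qquad\operatorname{Im}V=\operatorname{Im}w\sum\gamma_iq_i|g_i|^2 .$$
Cauchy–Schwarz gives $|V-1|^2\lesssim\kappa|V|/\varepsilon$, and hence $1/|V|\lesssim1+\kappa/\varepsilon$. Therefore
$$|a|\lesssim a_0(1+\kappa/\varepsilon)^2\lesssim A^{-1}+K^{-2}.$$
This gives $|a|\le1/2$ for large $K$, and proves (15).

We now continue $s$ by (2). Since $|\log(q_i+p_iw)|\lesssim p_i/\varepsilon$, (15) yields
$$|s(b)-s(b_0)|\lesssim\varepsilon^{-4}N_+\sum_{j\ge0}\frac{a_0}{(a_0+j)^2}+\frac P\varepsilon\le\varepsilon^{-4}N_+\Big(1+\frac1{a_0}\Big)+\frac P\varepsilon .$$
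By (11), $D\ge N_+/(2a_0(1+a_0))$, so $N_+(1+1/a_0)\lesssim D$. Since $1+u\le2+2\varphi(u)$, we also have
$$P=\sum_{\sigma_i\ge1}(p_i+u_i)\le2N_++2R\lesssim D .$$
This completes the proof of the claim.

**Step 4: the lost angles are summable.** Let $J=\lfloor\log(b''/b')\rfloor$, and put $\varepsilon_j=\max\{\varepsilon(b''e^{-j}),e^{-j}\}$ for $0\le j\le J$. We show that $\sum\varepsilon_j\lesssim1$, treating the three ranges of $a$ in turn.

Where $a>A$, (12) gives $\kappa\ge1/2$ if $A$ is large. The terms $Ka^{-1/6}$ are then dominated by a geometric series.

Where $a<1/A$, the terms $K\kappa\sqrt a$ have sum $\lesssim\int_{a<1}\kappa\sqrt a\,d\log b=2$.

On the part of $[b',b'']$ where $1/A\le a\le A$, we have $|s|\le D\le AN_+$, and the double sum in (2) varies by $O(N_+)$. So $\sum\log(1+n_ib)$ also varies by $O(N_+)$. Its derivative in $\log b$ is $P\ge\frac12\sum t_i\gtrsim N_+$. Hence this part has bounded length in $\log b$, and contains $O(1)$ of the points $b''e^{-j}$.

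**Step 5: proof of parts 2 and 3.** Put $b=b''e^{-\zeta}$, and consider the simply connected domain
$$\Omega=\bigcup_{j=0}^J\{|\operatorname{Re}\zeta-j|<2,\ |\operatorname{Im}\zeta|<\pi-\varepsilon_j\}.$$
Use Step 3, the bound $\varepsilon_j\ge e^{-j}$, and the monotonicity of $D$. For an absolute $C_0\ge1$, the function $f=e^{-6\zeta}s/(C_0D(b''))$ is analytic on $\Omega$, with $|f|\le1$ and $|f(0)|=1/(2C_0)$.

We estimate the hyperbolic metric of $\Omega$, normalized as $2|dz|/(1-|z|^2)$ in the unit disc. Let $x\in[0,J+1]$. The map $\psi(\zeta)=\tanh((\zeta-x)/4)$ sends the strip $|\operatorname{Im}\zeta|<\pi$ onto the disc, and
$$1-|\psi(\zeta)|^2\le2\,(\pi-|\operatorname{Im}\zeta|)\,e^{-|\operatorname{Re}\zeta-x|/2}.$$
So $\Omega$ contains the part of the strip where $|\psi|<1-C\eta(x)$, with
$$\eta(x)=e^{-x/2}+e^{-(J-x)/2}+\sum_j\varepsilon_je^{-|x-j|/2}.$$
It also contains the disc of radius $\pi/4$ about $x$. By the Schwarz lemma, the hyperbolic density at $x$ lies between $\frac12$ and $\frac12+O(\eta(x))$. Step 4 gives $\int_0^{J+1}\eta\lesssim1$, so
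$$\operatorname{dist}_\Omega(0,x)\le x/2+O(1).\tag{16}$$

Map $\Omega$ conformally onto the disc with $0\mapsto0$. By (16), the image $z_k$ of each zero in $[b',b'']$ satisfies $1-|z_k|\gtrsim\sqrt{b'/b''}$. Jensen's formula gives $\sum(1-|z_k|)\le\log(2C_0)$, which bounds the number of zeros. Cauchy's estimate excludes zeros in a fixed neighbourhood of $\zeta=0$. This proves part 2.

For part 3, let $I$ be the unit segment corresponding to $[b',eb']$. It has hyperbolic length at least $1/2$. Map $\Omega$ onto the disc, symmetrically about the real axis, so that the image of $I$ is $[0,x_1]$. Then $x_1\ge\tanh\frac14$.

The harmonic measure of this slit, seen from $z$, is $\gtrsim1-|z|$. Indeed, it is bounded below on $|z|\le1/2$, and elsewhere we compare it with $\log(1/|z|)$. By (16), it is $\gtrsim\sqrt{b'/b''}$ at the image of $\zeta=0$. Since $\log|f|$ is subharmonic and nonpositive,
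$$\sqrt{b'/b''}\;\log\frac1{\max_I|f|}\lesssim\log(2C_0).$$
As $|f|\le|s|/D$ on $I$, part 3 follows. ∎

### E. Proof of Lemma IV.6

Let $\lambda(b)=b\,a(b)=\sum\sigma_iq_i/\sum n_iq_i$. For complex $|b|\le1/(10r)$ we have $|q_i-1|\le1/9$. So $\lambda(b)/\lambda(0)$ and its reciprocal are both within $1/4$ of $1$. Put
$$Y=2r\lambda(0),\qquad\theta=\frac Y{a(b)}=2rb\,\frac{\lambda(0)}{\lambda(b)} .$$
By Rouché's theorem, $b$ is an analytic function of $\theta$ for $|\theta|<3/20$, with $|b|<1/(10r)$. In this range $|\mu_i|\le5Y/8$.

Cut the integrals in (3) at $x=Y$. For real $\theta>0$ this gives $F:=a^2s=F_1-F_2$, where
$$F_1=\sum_i\Big[\int_0^{\min(\sigma_i,Y)}\frac{\lceil x\rceil-x}{(1+\theta x/Y)^2}dx-\int_{\mu_i(b)}^{\min(\sigma_i,Y)}\frac{\sigma_i-x}{(1+\theta x/Y)^2}dx\Big],$$
$$F_2=\int_Y^\infty\frac{\sum_i(\sigma_i-\lceil x\rceil)_+}{(1+\theta x/Y)^2}\,dx .$$

Fix $b_0\in[b_*,eb_*]$, with corresponding values $a_0$ and $\theta_0<1/24$. Evaluate $D,R,P,\delta$ at $b_0$. The function $F_1$ is analytic on $|\theta|\le1/8$, where its kernel has modulus of order one. To bound it, route each second integral through $\mu_i(b_0)$. The real paths contribute $O(a_0^2(D+R))$.

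In (13) we now have $|w|\le20$ and $|g_i-1|\le1/4$, so $|\rho-1|\lesssim\min(1,\delta)$. Also $\mu_i(b_0)\le a_0$. By (14) and (11), the segments contribute at most a constant times
$$a_0^2P\delta\min(1,\delta)\lesssim a_0^2P\varphi(\delta)\le a_0^2R .$$
Thus $\|F_1\|:=\max_{|\theta|\le1/8}|F_1|\lesssim a_0^2(D+R)$.

Let $\theta_1,\dots,\theta_m\in(0,\theta_0]$ be the given zeros, and let brackets denote divided differences. Cauchy's formula bounds both $F_1[\theta_1,\dots,\theta_m]$ and $F_1[\theta_0,\dots,\theta_m]$ by $O(12^m\|F_1\|)$.

The function $F_2$ is a positive mixture of the functions $h_c(\theta)=(c+\theta)^{-2}$ with $c>0$, and
$$h_c[\theta_1,\dots,\theta_m]=(-1)^{m-1}\frac{\sum_k(c+\theta_k)^{-1}}{\prod_k(c+\theta_k)} .$$
The sign does not depend on $c$. Adjoining the largest point $\theta_0$ multiplies the modulus by at most $2/\theta_0$. Since $F_1=F_2$ at the zeros,
$$|F_2[\theta_0,\dots,\theta_m]|\le\frac2{\theta_0}|F_2[\theta_1,\dots,\theta_m]|=\frac2{\theta_0}|F_1[\theta_1,\dots,\theta_m]| .$$
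Newton's interpolation formula now gives
$$|F(\theta_0)|\le\theta_0^m\,|F[\theta_0,\dots,\theta_m]|\lesssim\theta_0^{m-1}12^m\|F_1\|\lesssim2^{-m}a_0^2(D+R).$$
Dividing by $a_0^2$ completes the proof. ∎
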